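\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Kt}{\widetilde{K}}

\title{A Short Error Analysis for Nudging Induced Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given of the error estimate of Antil, L\"ohner and Price for
nudging induced neural networks (NINNs). Each pass through the network bounds
the new error by a convex combination of the old error and a fixed number, and
the estimate follows by squaring. No energy estimate is needed, and one argument
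covers both types of feedback as well as networks of finite depth. The original
statement requires a correction: it is false when a certain Lipschitz constant
lies between $1/2$ and $K_*\approx0.888$. For all other values it is proved with
the original hypotheses and constants. For every value it is proved after either
replacing a $2$ by a $4$ in the condition on the nudging parameter, or
multiplying the bound by $4$.
\end{abstract}

\section{Introduction}

Recall that the forward propagation of a residual neural network (ResNet) is an
Euler scheme for an ODE $\partial_t v=f_{NN}(v,t)$, see \cite{HR}. Nudging is a
data assimilation technique which steers a differential equation towards
observations by a feedback term \cite{AOT}. After training networks to imitate
nudging in \cite{ALP21}, Antil, L\"ohner and Price \cite{ALP} placed the
feedback inside the hidden layers of a trained ResNet, and called the result a
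NINN.

Their main theorem \cite[sections 4.1 and 4.2]{ALP} compares the hidden state
$w$ of a NINN with the true trajectory $u$. In the notation recalled below, it
asserts that
\begin{equation}\label{main}
 |L_{out}(w^-(k\Delta t))-u(k\Delta t)|^2
 \le 4\epsilon_{NN}+\frac{8K_{out}^2}{(1-\alpha)^2}\sup_t|\epsilon(t)|^2
 +2^{-k}|w_0-u_0|^2
\end{equation}
whenever the nudging parameter satisfies
\begin{equation}\label{mu}
 \mu>\max\Big\{\frac{2\ln(mK_L^2)}{(1-\alpha)\Delta t},\
 \frac{4\Kt}{1-\alpha}\Big\}
\end{equation}
with $m=2$. This cannot be proved exactly as stated. A factor $2$ is lost in the
proof in \cite{ALP}, which actually requires $m=4$, and a network with one neuron
refutes the case $m=2$, $K_L=2/3$. This paper gives a shorter argument, which
proves
\begin{itemize}
\item estimate \eqref{main} with $m=4$, for every $K_L$;
\item estimate \eqref{main} with $m=2$, for every $K_L\notin(1/2,K_*)$, and in
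particular for all $K_L\ge1$;
\item estimate \eqref{main} up to a factor $4$, with $m=2$, for every $K_L$.
\end{itemize}
For a general feedback error $\epsilon$, no point can be removed from the
excluded interval.

The proof in \cite{ALP} is the only earlier one that we know of. From it we keep
the comparison with the network started from exact data, the recursion over
observation times, and the use of a quarter of the damping to absorb $\Kt$. Our
other tools are classical. Differential inequalities for the norm of an error,
rather than its square, go back to Dahlquist \cite{Dahl} and Lozinskii
\cite{Loz}. Balancing decay along a flow against growth at jumps is standard for
impulsive systems \cite{HLT}. Contraction arguments for the unsquared error of
filters with learned models appear in \cite{ASW} and \cite[section 6.6.1]{BBSS},
and nudging with learned dynamics has recently been analyzed in \cite{LS}. In
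these last three works the correction acts on the physical state, not on hidden
layers.

\smallskip\noindent
{\bf Outline:} Section \ref{sec:def} recalls the networks and the feedback laws.
Section \ref{sec:error} contains the entire proof, followed by its extension to
finite depth. The counterexamples are in section \ref{sec:ex}; the proof does
not depend on them.

\section{Objectives and Definitions}\label{sec:def}

This section fixes the setting, which is that of \cite[section 4]{ALP}. The
objective is to track a solution $u(t)\in\R^d$ of $\partial_tu=f(u)$,
$u(0)=u_0$, at the times $t_k=k\Delta t$. We write $|\cdot|$ for the Euclidean
norm, and a superscript minus for a left limit.

\subsection{ResNet Structure}

A continuous ResNet consists of an input map $L_{in}:\R^d\to\R^n$, a vector
field $f_{NN}$ on $\R^n$, and a linear output map $L_{out}:\R^n\to\R^d$. A system
of ResNets is included by stacking the hidden states. Restarting the network
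from the exact solution at each $t_k$ gives
\begin{equation}\label{v}
 \partial_tv=f_{NN}(v,t)\quad\text{on }(t_k,t_{k+1}),\qquad
 v(t_k)=L_{in}(u(t_k)).
\end{equation}

\subsection{NINNs}

Let $\chi$ be the coordinate projection of $\R^n$ onto the nudged neurons, so
that $|\chi x|\le|x|$. Given a feedback $g$, the NINN solves
$\partial_tw=f_{NN}(w,t)-\mu\chi g$ and is restarted from its own output. In
terms of the \emph{feedback error} $\epsilon:=w-v-g$, this reads
\begin{equation}\label{w}
 \partial_tw=f_{NN}(w,t)-\mu\chi(w-v-\epsilon)\quad\text{on }(t_k,t_{k+1}),
 \qquad w(t_k)=L_{in}(x_k).
\end{equation}
Here $x_k:=L_{out}(w^-(t_k))$ for $k\ge1$, while $x_0:=w_0$ is an arbitrary
initial guess. For $k=0$ the left side of \eqref{main} means $|x_0-u_0|^2$. The
solutions are absolutely continuous on each interval, up to its endpoints.

In a \emph{Type 1 method}, $g=w-y^{RQoI}$ for a target $y^{RQoI}$ that the user
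builds from the observations. Then $\epsilon=y^{RQoI}-v$ is the function
$\epsilon_1$ of \cite{ALP}. The target proposed there is the forward propagation
of $x_k$ with the observed components replaced by those of $u(t_k)$; with full
observations it equals $v$. In a \emph{Type 2 method}, $g$ is built from the
misfit of the output, and $\epsilon=-\epsilon_2$ in the notation of \cite{ALP}.
Only $|\epsilon|$ enters \eqref{main}, so we allow an arbitrary $\epsilon$ and
treat both types together.

\section{Error Analysis}\label{sec:error}

We begin with the assumptions and error terms of \cite{ALP}. Its assumption on
the interpolant $I_M$ will not be needed.

\begin{assumption}[Lipschitz bounds]\label{lip}
The maps $L_{in}$, $L_{out}$ and $f_{NN}(\cdot,t)$ have Lipschitz constants
$K_{in}>0$, $K_{out}>0$ and $\Kt\ge0$. We set $K_L:=K_{in}K_{out}$.
\end{assumption}

\begin{assumption}[Stability of $\chi$]\label{alpha}
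There is $\alpha\in[0,1)$ such that $z:=w-v$ satisfies
$|z-\chi z|\le\alpha|z|$ at all times.
\end{assumption}

\begin{definition}[Error terms]
Let $r_k:=|x_k-u(t_k)|$, and let
\[
 \epsilon_{NN}:=\sup_{k\ge1}|L_{out}(v^-(t_k))-u(t_k)|^2,\qquad
 E:=\sup_t|\epsilon(t)|,\qquad
 A:=\Big(4\epsilon_{NN}+\frac{8K_{out}^2E^2}{(1-\alpha)^2}\Big)^{1/2}.
\]
\end{definition}

Thus \eqref{main} says that $r_k^2\le A^2+2^{-k}r_0^2$, and we may suppose
$A<\infty$. To specify $K_*$, put
\[
 c(\theta):=\sqrt{\tfrac14+\tfrac29(1-\theta)^2},\qquad
 \phi(\theta):=\frac{\theta^{2/3}}{\sqrt2}+c(\theta),\qquad 0<\theta\le1.
\]
The first term of $\phi$ has slope at least $\sqrt2/3$, while $|c'|<\sqrt2/3$.
So $\phi$ is strictly increasing. Also $\phi(\frac12)<0.446+0.553<1<\phi(1)$.

\begin{definition}[Critical constant]
Let $\theta_*\in(\frac12,1)$ be the root of $\phi=1$, and let
$K_*:=\theta_*^{-1/3}/\sqrt2$. Then $2^{-1/2}<K_*<2^{-1/6}$, and numerically
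$K_*\approx0.888$.
\end{definition}

\subsection{Type 1 and Type 2 Methods}

\begin{theorem}\label{thm}
Let Assumptions \ref{lip} and \ref{alpha} hold. Suppose that $\mu$ satisfies
\eqref{mu}, either with $m=4$, or with $m=2$ and $K_L\notin(1/2,K_*)$. Then
\eqref{main} holds for all $k\ge0$.
\end{theorem}

\begin{proof}
Set $\lambda=\frac34(1-\alpha)\mu$, $R=\mu E/\lambda$,
$\theta=e^{-\lambda\Delta t}$ and $q=K_L\theta$. Then
$A^2=4\epsilon_{NN}+\frac92K_{out}^2R^2$, and the two parts of \eqref{mu} read
\begin{equation}\label{hyp}
 q<\theta^{2/3}/\sqrt m,\qquad \Kt+\alpha\mu<\mu-\lambda .
\end{equation}

Subtract \eqref{v} from \eqref{w}. Since $\partial_t|y|\le|\partial_ty|$ almost
everywhere for $y=e^{\mu t}z$, the triangle inequality gives
\[
 \partial_t|z|+\mu|z|\le|\partial_tz+\mu z|
 =\big|f_{NN}(w,t)-f_{NN}(v,t)+\mu(z-\chi z)+\mu\chi\epsilon\big|
 \le(\mu-\lambda)|z|+\lambda R .
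\]
So $e^{\lambda t}(|z|-R)$ is nonincreasing on $[t_k,t_{k+1})$, and hence
\begin{equation}\label{flow}
 |z^-(t_{k+1})|\le\theta|z(t_k)|+(1-\theta)R .
\end{equation}
Now $|z(t_k)|\le K_{in}r_k$ and
$r_{k+1}\le\sqrt{\epsilon_{NN}}+K_{out}|z^-(t_{k+1})|$. By \eqref{flow} and
Cauchy--Schwarz,
\begin{equation}\label{step}
 r_{k+1}\le qr_k+\sqrt{\epsilon_{NN}}+(1-\theta)K_{out}R\le qr_k+c(\theta)A .
\end{equation}

The hypotheses ensure that $q+c(\theta)\le1$. For $m=4$, add the tangent line
bounds $\frac12\theta^{2/3}\le\frac12-\frac13(1-\theta)$ and
$c(\theta)\le\frac12+\frac29(1-\theta)^2$. For $K_L\le\frac12$, the conditions
\eqref{mu} with $m=2$ and $m=4$ coincide. For $m=2$ and $K_L\ge K_*$,
\eqref{hyp} gives $\theta<(2K_L^2)^{-3/2}\le\theta_*$, so
$q+c(\theta)<\phi(\theta)<1$.

Therefore $r_{k+1}\le qr_k+(1-q)A$, with $q\le1-c(\theta)\le\frac12$. By
convexity of the square,
\[
 r_{k+1}^2-A^2\le q\,(r_k^2-A^2),
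\]
and so $r_k^2-A^2\le q^kr_0^2\le2^{-k}r_0^2$.
\end{proof}

In the excluded interval, the original hypothesis costs only a constant factor.

\begin{corollary}\label{cor}
Let Assumptions \ref{lip} and \ref{alpha} hold, and let $\mu$ satisfy \eqref{mu}
with $m=2$. Then $r_k^2\le4(A^2+2^{-k}r_0^2)$ for all $k\ge0$, whatever the value
of $K_L$.
\end{corollary}

\begin{proof}
Inequalities \eqref{hyp} and \eqref{step} hold for every $K_L$. The former gives
$q<2^{-1/2}$ and $q+c(\theta)<\phi(1)=\frac12+2^{-1/2}$, so that
\[
 \frac{c(\theta)}{1-q}=1+\frac{q+c(\theta)-1}{1-q}\le1+2^{-1/2}<\sqrt3 .
\]
Iterating \eqref{step} yields $r_k\le\sqrt3A+2^{-k/2}r_0$. Now apply
Cauchy--Schwarz.
\end{proof}

\subsubsection{Proof Summary}

The proof in \cite{ALP} works with squares throughout. It forms an energy
identity, estimates three inner products, and applies Young's inequality once
before integrating and once more at the output layer. Here a single triangle
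inequality replaces the energy estimates, and both uses of Young's inequality
disappear. The iteration is immediate because $A$ is a fixed point of the
recursion.

The second use of Young's inequality is also where \cite{ALP} loses a factor. It
gives $r_k^2$ the coefficient $2K_L^2e^{-(1-\alpha)\mu\Delta t/2}$ in the bound
for $r_{k+1}^2$. This coefficient is then replaced by $\frac12$, which is
justified for $m=4$, whereas $m=2$ only makes it smaller than $1$. The case
$m=2$ of Theorem \ref{thm} is within reach because \eqref{flow} gives up
nothing, as section \ref{sec:ex} shows.

\subsection{Discrete Dynamics}

In \cite[section 4.3]{ALP}, finite depth is handled by adding a time
discretization error. The proof above applies directly. On each interval,
replace \eqref{v} and \eqref{w} by $N$ layers of step $\tau=\Delta t/N$,
\[
 v^{\ell+1}=v^\ell+\tau f_\ell(v^\ell),\qquad
 w^{\ell+1}=w^\ell+\tau f_\ell(w^\ell)-\tau\mu\chi(w^\ell-v^\ell-\epsilon^\ell),
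\]
with the same starting values. The states $v^N,w^N$ take the place of the left
limits, and the assumptions and suprema now refer to all layers of all passes.

\begin{corollary}
If $\tau\mu\le1$, then Theorem \ref{thm} and Corollary \ref{cor} hold for this
network, with the same constants.
\end{corollary}

\begin{proof}
The same triangle inequality gives
\[
 |z^{\ell+1}|\le(1-\tau\mu)|z^\ell|+\tau\big((\mu-\lambda)|z^\ell|+\lambda R\big)
 =(1-\tau\lambda)|z^\ell|+\tau\lambda R .
\]
Hence \eqref{flow} holds with
$\theta=(1-\tau\lambda)^N\in(0,e^{-\lambda\Delta t}]$. The first inequality in
\eqref{hyp} says $K_L\theta^{1/3}<1/\sqrt m$, so it persists for this smaller
$\theta$. The rest of both proofs is unchanged.
\end{proof}

\section{Scalar Examples}\label{sec:ex}

This section explains why an interval must be excluded. Take $d=n=1$,
$\Delta t=1$, $u\equiv0$ and $w_0=0$. The single neuron is nudged, so $\chi$ is
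the identity and $\alpha=0$. With $\sigma(x)=\max\{0,x\}$ and $b,\kappa>0$, let
\[
 L_{in}(x)=\sigma(x+b),\qquad f_{NN}(x,t)=\sigma(\Kt x),\qquad
 L_{out}(x)=\kappa x .
\]
Then $K_{in}=1$, $K_L=K_{out}=\kappa$ and
$\sqrt{\epsilon_{NN}}=\kappa be^{\Kt}$. Use the Type 1 target $v+E$ with a
constant $E\ge0$, and let $\nu=\mu-\Kt>0$. If $x_k\ge0$, then $z$ starts from
$x_k$, stays nonnegative, and solves $\partial_tz=-\nu z+\mu E$. By induction
$r_k=x_k$, and
\begin{equation}\label{exact}
 r_0=0,\qquad
 r_{k+1}=\kappa e^{-\nu}r_k+\sqrt{\epsilon_{NN}}
 +(1-e^{-\nu})\,\kappa\,\frac{\mu E}{\nu}.
\end{equation}
We choose $b$ so that $\epsilon_{NN}=1$. This is only a normalization, since
scaling $b$ and $E$ together multiplies both sides of \eqref{main} by the same
factor. In particular the examples also work for the smoothed ReLU of
\cite{ALP}: after scaling up, every argument of $\sigma$ lies outside the
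smoothing region. (When $\Kt=0$, write $f_{NN}=\sigma(-b)$.)

\subsection{Full Observations}

Let $\kappa=2/3$, $\Kt=0$, $E=0$ and $\mu=\ln(10/9)$. This is the Type 1 method
of \cite{ALP} with full observations. Condition \eqref{mu} holds with $m=2$,
because $2K_L^2<1$. But \eqref{exact} becomes $r_{k+1}=\frac35r_k+1$, so
\[
 r_1=1,\qquad r_2=1.6,\qquad r_3=1.96,\qquad r_4=2.176,
\]
whereas \eqref{main} would give $r_k\le2$.

\subsection{The Excluded Interval}

\begin{proposition}
For every $\kappa\in(1/2,K_*)$ there is a NINN with $K_L=\kappa$ which satisfies
Assumptions \ref{lip} and \ref{alpha} and condition \eqref{mu} with $m=2$, but
violates \eqref{main}. If $\kappa<2^{-1/4}$, one can take $\epsilon\equiv0$.
\end{proposition}

\begin{proof}
Let $\bar\theta=\min\{1,(2\kappa^2)^{-3/2}\}$. The number
$\kappa\bar\theta+c(\bar\theta)$ equals $\kappa+\frac12$ if $\bar\theta=1$, and
otherwise equals $\phi(\bar\theta)$ with $\bar\theta>\theta_*$. In both cases it
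exceeds $1$. Choose $\theta<\bar\theta$ with $\kappa\theta+c(\theta)>1$, and put
$\mu=-\frac43\ln\theta$. Then \eqref{mu} holds with $m=2$ for every
$\Kt<\mu/4$.

Take $E=2(1-\theta)/(3\kappa)$, so that $A=4c(\theta)$. Since $\kappa<1$, the
sequence \eqref{exact} has a limit $r_\infty$. As $\Kt$ increases to $\mu/4$, we
have $e^{-\nu}\to\theta$ and $\mu/\nu\to\frac43$, whence
\[
 r_\infty\longrightarrow\frac{1+\frac89(1-\theta)^2}{1-\kappa\theta}
 =\frac{c(\theta)}{1-\kappa\theta}\,A>A .
\]
So \eqref{main} fails for $\Kt$ close to $\mu/4$ and $k$ large. If
$\kappa<2^{-1/4}$, then $\kappa\bar\theta>\frac12$, and we may choose $\theta$
with $\kappa\theta>\frac12$. Taking $E=0$ then gives
$r_\infty\to1/(1-\kappa\theta)>2=A$.
\end{proof}

For $0.841\approx2^{-1/4}\le K_L<K_*$ these examples use a target with a
constant bias. We do not decide whether the particular feedbacks built in
\cite{ALP} can violate \eqref{main} in that short range. Corollary \ref{cor} and
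the case $m=4$ of Theorem \ref{thm} apply to them regardless.

\section{Conclusions}

The error estimate for NINNs reduces to the inequality
$r_{k+1}\le qr_k+(1-q)A$ with $q\le\frac12$. Estimating the norm of the error
instead of its square shortens the proof and carries it over to finite depth.
It also recovers the original condition on $\mu$ for exactly those $K_L$ for
which that condition suffices for a general feedback. Replacing $\ln(2K_L^2)$ by
$\ln(4K_L^2)$ removes the exception.

\end{document}
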